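# Optimal Linear Rate for Strongly Convex Bilevel Optimization When the Loop Gain Dominates the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Pu, Chen and Wu proved that a single-loop algorithm converges linearly on strongly-convex-strongly-convex (SC-SC) bilevel problems whose approximate hypergradient is Lipschitz. We ask how good a linear rate any algorithm can have under their assumptions. Let $m,n$ be the upper and lower dimensions, $\kappa_g$ the lower-level condition number, $\bar n=\min\{n,\sqrt{\kappa_g}\}$, and $\gamma=H_vH/(\mu_f\mu_g)$ the gain of the loop joining the two levels. Suppose that $\kappa_g$ exceeds an absolute constant, that $\gamma$ exceeds a fixed power of $2m\bar n$, and that $H_\omega/\mu_f\ge\gamma$. We prove that the best rate $\rho$ per query then satisfies $1-\rho=\Theta\big(1/(m\bar n\log\gamma)\big)$. The lower bound covers randomized algorithms with any local oracle, and a double-loop method attains it. For bounded $\gamma$, in contrast, $O(m+\bar n)$ queries per digit of accuracy suffice. Finally, suppose the Lipschitz assumption is relaxed by a modulus of continuity $\varpi$ with $\varpi(t)/t\to\infty$ as $t\to0$, and the other constants are large enough. Then no algorithm has a uniform linear rate, even for $m=n=1$.

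## 1. Introduction

Hyper-parameter tuning, incentive design and many other tasks lead to bilevel problems

$$\min_{\omega\in\mathbb R^m} f_*(\omega):=f(\omega,v_*(\omega)),\qquad v_*(\omega)=\arg\min_{v\in\mathbb R^n}g(\omega,v).\tag{1}$$

We consider the SC-SC setting, in which $f_*$ and $g(\omega,\cdot)$ are strongly convex. The constants in the assumptions (Section 2.2) matter only through three ratios,

$$\kappa_g=\frac{L_g}{\mu_g},\qquad \kappa_\omega=\frac{H_\omega}{\mu_f},\qquad \gamma=\frac{H_v}{\mu_f}\cdot\frac{H}{\mu_g}.$$

We call $\gamma$ the *loop gain*, since it multiplies the sensitivity of each level to the other. We also write $\bar n=\min\{n,\sqrt{\kappa_g}\}$.

**Table 1.** Bounds on the number $N_*$ of queries per digit (Definition 1) under the assumptions of Li et al. (2024). Here $C_0$ is an absolute constant.

| Result | Design | Further conditions | Queries per digit |
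|---|---|---|---|
| Li et al. (2024) | single loop | none | $O(\kappa_\omega^2+\kappa_g^2+\gamma^2\kappa_g^4)$ (a) |
| **Theorem 2** | double loop | none | $O\big(\min\{m\bar n,\,(m+\bar n)(1+\gamma)^2\}\log(2+\gamma)\big)$ |
| **Theorem 1** | any, randomized | $\kappa_g\ge10^6$, $\kappa_\omega\ge\gamma\ge(2m\bar n)^{C_0}$ | $\Omega(m\bar n\log\gamma)$ |

(a) Obtained from their theorem with step sizes of the largest admissible order.

Double-loop algorithms (Ghadimi and Wang, 2018) solve the lower-level problem again after each change of $\omega$. Single-loop algorithms (Hong et al., 2023) aim to save this work by moving both variables at once. Suonperä and Valkonen (2022) proved local linear convergence for methods of this kind. Li et al. (2024) obtained a global linear rate from the small-gain theorem, assuming a Lipschitz approximate hypergradient. For nonconvex $f_*$, single-loop analyses have since been sharpened by Zhou et al. (2026) and Ying et al. (2026).

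The closest lower bounds are the SC-SC bounds of Ji and Liang (2023) and their improvement by Chen, Ji and Zhang (2026). Both concern gradients and Hessian-vector products. Both use quadratic lower levels, in dimensions that grow with the number of queries. They therefore do not limit the rate in a given dimension. Moreover, the algorithm of Li et al. inverts the lower-level Hessian at every step, and one such inversion solves a quadratic lower level.

Fixed dimension is a different regime. There, cutting planes give convex minimization and convex-concave saddle problems a linear rate that depends on the dimension alone (Nemirovski and Yudin, 1983; Nemirovski et al., 2010). We show that SC-SC bilevel problems have no such rate.

Our hard problem reveals new upper-level information only where the lower level has been solved accurately, and its lower level is redrawn whenever $\omega$ moves. Several ingredients are classical:

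- Maxima of coordinate functions are due to Nemirovski and Yudin (1983).
- Their analysis for randomized algorithms through a guessing game is due to Braun et al. (2017).
- Local smoothing of such maxima is used by Guzmán and Nemirovski (2015).
- Our upper bounds combine the center-of-gravity method (Levin, 1965; Newman, 1965) with the accuracy certificates of Nemirovski et al. (2010).

A discrete analogue of our result is the optimality of nested binary search for planar Tarski fixed points (Etessami et al., 2020).

**Main contributions:** First, when $\kappa_g\ge10^6$ and $\kappa_\omega\ge\gamma\ge(2m\bar n)^{C_0}$, we prove that $N_*=\Theta(m\bar n\log\gamma)$ (Theorems 1 and 2). In this range, no algorithm improves by more than a constant factor on solving the lower level again at each upper-level step. Second, we show that this product needs a large gain. For bounded $\gamma>0$, with $\kappa_g\ge10^6$ and $\kappa_\omega\ge10^6m^2$, the cost is $\Theta(m+\bar n)$ (Corollary 1). Third, under the same two conditions on $\kappa_g$ and $\kappa_\omega$, we prove a converse to the result of Li et al. Relaxing their Lipschitz assumption by a modulus with $\varpi(t)/t\to\infty$ rules out uniform linear convergence. A Hölder modulus gives complexity $\Theta(m\bar n\log^2(1/\epsilon))$ for small $\epsilon$ (Corollary 2).

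**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $|\cdot|_\infty$ for the maximum norm, and $[d]=\{1,\dots,d\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $C,c$ denote positive absolute constants that may change between lines. We have not optimized any constant.

## 2. Preliminary

### 2.1 Algorithms and Oracle

The approximate hypergradient is

$$\tilde\nabla f=\nabla_\omega f-\nabla^2_{\omega v}g\,[\nabla^2_{vv}g]^{-1}\nabla_vf,$$

and $\nabla f_*(\omega)=\tilde\nabla f(\omega,v_*(\omega))$. The algorithm analyzed by Li et al. is

$$\omega_{k+1}=\omega_k-\alpha\tilde\nabla f(\omega_k,v_k),\qquad v_{k+1}=v_k-\beta\nabla_vg(\omega_k,v_k).\tag{2}$$

For the lower bounds, a query at $(\omega,v)$ returns the *germs* of $f$ and $g$ there. Two problems thus give the same answer exactly when they agree on some neighborhood of the query. The answer determines all existing derivatives, so an iteration of (2) costs one query. Algorithms may be adaptive and randomized, and computation between queries is free. Our upper bounds are deterministic and use only $\tilde\nabla f$ and $\nabla_vg$.

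### 2.2 Assumptions

We take $f\in C^1$ and $g\in C^2$ and adopt the assumptions of Li et al., with strong convexity in its usual sense.

**Assumption 1.** For all $\omega$, the function $g(\omega,\cdot)$ is $\mu_g$-strongly convex and $L_g$-smooth.

**Assumption 2.** (1) The function $f_*$ is $\mu_f$-strongly convex. (2) The map $\tilde\nabla f$ is $H_\omega$-Lipschitz in $\omega$ and $H_v$-Lipschitz in $v$.

**Assumption 3.** The bound $\|\nabla^2_{\omega v}g\|\le H$ holds everywhere.

Put $a=H/\mu_g$ and replace $f,g$ by $f(\omega,av)/\mu_f$ and $g(\omega,av)/(a^2\mu_g)$. This gives the normalization

$$\mu_f=\mu_g=H=1,\qquad L_g=\kappa_g,\qquad H_\omega=\kappa_\omega,\qquad H_v=\gamma.\tag{3}$$

Under (3), $v_*$ is $1$-Lipschitz and $f_*$ is $(\kappa_\omega+\gamma)$-smooth. Let $\omega^*$ be the minimizer of $f_*$.

**Definition 1.** Consider all problems that satisfy Assumptions 1–3 with the constants (3) and have $\|\omega^*\|\le1$ and $\|v_*(0)\|\le1$. Let $N(\epsilon)$ be the least number of queries with which some algorithm, on every such problem, outputs a point within $\epsilon$ of $\omega^*$ with probability at least $1/2$. Put

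$$N_*=\limsup_{\epsilon\to0}\frac{N(\epsilon)}{\log(1/\epsilon)},\qquad \rho_*=\exp(-1/N_*).$$

Any guarantee $\|\omega_k-\omega^*\|=O(\rho^k)$ after $k$ queries, uniform over the class, has $\rho\ge\rho_*$.

The following identity lets us prescribe $\tilde\nabla f$.

**Lemma 1.** *Let $F(\omega,p)$ be $C^1$ and let $f(\omega,v)=F(\omega,\nabla_vg(\omega,v))$. Then $f_*=F(\cdot,0)$ and $\tilde\nabla f(\omega,v)=(\nabla_\omega F)(\omega,\nabla_vg(\omega,v))$.*

*Proof.* The first claim holds because $\nabla_vg(\omega,v_*(\omega))=0$. For the second, insert $\nabla_\omega f=\nabla_\omega F+\nabla^2_{\omega v}g\,\nabla_pF$ and $\nabla_vf=\nabla^2_{vv}g\,\nabla_pF$ into the definition of $\tilde\nabla f$. ∎

## 3. Main Results

Section 3.1 builds a strongly convex function whose minimizer must be found one scale at a time. Section 3.2 lets its parameters vary randomly in space and shows that finding the minimizer at distant sites requires separate work. Section 3.3 places such functions on both levels. Section 3.4 prepares the matching algorithms, and Section 3.5 states and proves the theorems.

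### 3.1 A Multiscale Convex Function

Fix a dimension $d$ and put $r_\ell=16^{-\ell}$. Given $\theta=(\theta_1,\dots,\theta_L)$ with $\theta_\ell\in[-1,1]^d$, define centers by $c_{-1}=c_0=0$ and $c_\ell=c_{\ell-1}+r_\ell\theta_\ell$. Then $|c_k-c_\ell|_\infty\le r_\ell/15$ for $k\ge\ell$. For $0\le\ell\le L$ and $i\in[d]$, let

$$\phi_{\ell,i}(x)=\|x-c_{\ell-1}\|^2+200\,d\,r_\ell\big(|x_i-c_{\ell,i}|-r_\ell/8\big).$$

With $\nu=10^{-6}d^{-2}$, define

$$\bar h_\theta(x)=\max\Big\{\|x-c_L\|^2,\ \max_{\ell,i}\phi_{\ell,i}(x)\Big\},\qquad h_\theta(x)=\min_u\Big\{\bar h_\theta(u)+\frac{\|u-x\|^2}{2\nu}\Big\}.$$

For $1\le\ell\le L$ and $S\subseteq[d]$, we say that $x$ is *decided at scale $\ell$ by $S$* if

$$D:=|x-c_\ell|_\infty\ge\frac{r_\ell}{3}\quad\text{and}\quad|x_i-c_{\ell,i}|\le D-\frac{r_\ell}{2d}\ \text{ for all }i\notin S.\tag{4}$$

**Lemma 2.**

*(a) The function $h_\theta$ is $1$-strongly convex and $10^6d^2$-smooth, with minimizer $c_L$. Also $\|\nabla h_\theta(x)-\mu_0x\|\le201d$, where $\mu_0=2/(1+2\nu)$.*

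*(b) If $x$ is decided at scale $\ell$ by $S$, then $h_\theta(x)$ can be computed from $x$, $S$, $\theta_1,\dots,\theta_{\ell-1}$ and $(\theta_{\ell,i})_{i\in S}$, by a formula that does not involve $L$.*

*Proof.* (a) Put $E=|x-c_L|_\infty$. We have $|x-c_{\ell-1}|_\infty\le E+\frac{16}{15}r_\ell$ and $|x_i-c_{\ell,i}|\le E+r_\ell/15$. Hence $\phi_{\ell,i}(x)\le d(2E^2+200r_\ell E-7r_\ell^2)$. Maximizing over $r_\ell$ gives

$$\|x-c_L\|^2\le\bar h_\theta(x)\le1500\,dE^2.\tag{5}$$

So $\bar h_\theta$ is $2$-strongly convex with minimizer $c_L$. Its Moreau envelope $h_\theta$ has the same minimizer and is $\mu_0$-strongly convex and $\nu^{-1}$-smooth.

Let $u=x-\nu\nabla h_\theta(x)$ be the point attaining the minimum in the definition of $h_\theta(x)$. The function $\bar h_\theta-\|\cdot\|^2$ is convex and $201d$-Lipschitz. Thus $\nabla h_\theta(x)=2u+p$ with $\|p\|\le201d$, that is, $\nabla h_\theta(x)=(2x+p)/(1+2\nu)$.

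(b) We first compare scales at an arbitrary point $y$. Suppose that $D_k:=|y-c_k|_\infty\ge r_k/4$. Then

$$\max_i\phi_{k,i}(y)\ge\|y-c_{k-1}\|^2+100\,d\,r_kD_k.$$

For $k'\ge k$ we have $|y-c_{k'}|_\infty\le\frac43D_k$, and so

$$\|y-c_{k'}\|^2-\|y-c_{k-1}\|^2\le2\langle y-c_{k'},c_{k-1}-c_{k'}\rangle\le3d\,r_kD_k.$$

Therefore $\|y-c_L\|^2$ and all $\phi_{k',i}(y)$ with $k'>k$ are at most $\|y-c_{k-1}\|^2+20d\,r_kD_k$. Scale $k$ strictly dominates all these terms at $y$.

Next we locate $u$. By (5) and convexity, every subgradient of $\bar h_\theta$ at $x$ has norm at most $1500d(2E)^2/E=6000dE$. The distance $\|u-x\|$ is at most $\nu$ times this norm. Since (4) gives $E\le1.2D$, we obtain $\|u-x\|\le D/(100d)$. There are two cases.

- If $D>10r_\ell$, then $|u-c_{\ell-1}|_\infty>r_{\ell-1}/4$. Scale $\ell-1$ strictly dominates all later terms at $u$.
- If $D\le10r_\ell$, then $\|u-x\|\le r_\ell/(10d)$ and $|u-c_\ell|_\infty\ge0.99D>r_\ell/4$. Scale $\ell$ strictly dominates all later terms at $u$. By (4), no $i\notin S$ attains $\max_i\phi_{\ell,i}(u)$.

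In both cases $\bar h_\theta$ agrees near $u$ with

$$\max\{\phi_{k,i}:\ k<\ell,\ \text{or }k=\ell\text{ and }i\in S\}.$$

A local minimizer of a convex function is global. Hence $h_\theta(x)$ equals the Moreau envelope of this maximum at $x$. ∎

### 3.2 Cost of a Shifting Problem

We now let $\theta$ depend on a site $s\in\mathbb R^m$. Fix $K$ with $16^K\ge20d$ and put

$$\delta=16^{-2K},\qquad R=5mdK,\qquad M=(2R+3)^m,\qquad\tau=\frac1{2dM},\qquad t_k=\frac12+\frac k{2d}.$$

An *entry* is a pair $e=(\ell,i)\in[K]\times[d]$. For every entry $e$, sign $\sigma=\pm1$, index $k\in[d]$ and point $z\in\mathbb Z^m$, draw an independent bit $b(e,\sigma,k,z)$ that equals $1$ with probability $\tau$. With $\psi(y)=\min\{1,\max\{0,R-|y|_\infty\}\}$, define

$$\xi_{e,\sigma}(s)=\max_{k,z}\ b(e,\sigma,k,z)\,t_k\,\psi(s-z),\qquad\vartheta_e(s)=\xi_{e,+1}(s)-\xi_{e,-1}(s).$$

We call $\vartheta:\mathbb R^m\to([-1,1]^d)^K$ a *random field of width $d$*. It is $2$-Lipschitz in the maximum norm. We write $c_\ell(s)$ for the centers of $\vartheta(s)$.

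The *window* of $s$ is $W(s)=\{z\in\mathbb Z^m:|z-s|_\infty\le R+1\}$, and it has at most $M$ points. Its *core* consists of the points with $|z-s|_\infty\le R-1$, and the rest is its *rim*. The core has at least $(2R-2)^m\ge M(1-\frac1{2dK})\ge M/2$ points. Hence the rim has at most $M/(2dK)$ points.

A *scan* at $(s,x)\in\mathbb R^m\times\mathbb R^d$ reads bits in $W(s)$ in two ways. A *probe* reads one bit. *Exposing* an entry $e$ reads all its bits in $W(s)$, which determines $\vartheta_e$ within distance $1$ of $s$.

Each scan starts with no entry exposed, and it probes only bits of unexposed entries. It exposes an entry as soon as a probe of that entry returns $1$, or as soon as it has probed all of that entry's core bits of one sign. It proceeds as follows.

1. Expose every entry that was exposed in an earlier scan whose window meets $W(s)$.
2. Probe the rim bits of the unexposed entries, one at a time.
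3. For $\ell=1,\dots,K$, put $y=(x-c_{\ell-1}(s))/r_\ell$. Give the core bit $b((\ell,i),\sigma,k,z)$ the *score* $t_k-\sigma y_i$. Probe these bits in order of decreasing score, with ties broken by a fixed rule.

In step 3, suppose a probe of score $u$ returns $1$, and the resulting exposure shows that all bits of that entry with the opposite sign vanish in $W(s)$. At the first such probe the scan *stops at scale $\ell$*. It then probes only the remaining bits of that scale with score at least $u-1/d$, and ends.

If there is no stop at scale $\ell$, then all entries of that scale become exposed, so the next $y$ is known. A scan that never stops is *complete*.

**Lemma 3.**

*(a) Suppose a scan at $(s,x)$ stops at scale $\ell$, and let $S$ be the set of $i$ with $(\ell,i)$ exposed. Then $|x-c_K(s)|_\infty\ge r_K/3$. Moreover, whenever $|(s',x')-(s,x)|_\infty\le2\delta$, the point $x'$ is decided at scale $\ell$ by $S$ for $\theta=\vartheta(s')$.*

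*(b) Make at most $q$ scans, each chosen from the bits read so far and from independent randomness. Let $\Pi$ be the largest number of complete scans whose sites are pairwise more than $4qR$ apart in $|\cdot|_\infty$. Then $\mathbb E\,\Pi\le30q/(dK)$.*

*(c) The variables $\vartheta_e(0)$ are independent. Each lies in any given interval of length less than $1$ with probability at most $0.9$.*

*Proof.* (a) Let the stopping bit be $b((\ell,i),\sigma,k,z)$, with score $u$. Just before this probe, the entry had unprobed core bits of both signs. For one of the signs all scores exceed $1/2$, so $u>1/2$. The stopping rule gives $\sigma\vartheta_{\ell,i}(s)\ge t_k$, and hence $|\vartheta_{\ell,i}(s)-y_i|\ge u$.

Now let $i'\notin S$ and let $\sigma'$ be either sign. All rim bits and all probed bits of $(\ell,i')$ vanish. Some core bit of sign $\sigma'$ is unprobed, and every such bit has score below $u-1/d$. Thus

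$$\sigma'(\vartheta_{\ell,i'}(s)-y_{i'})\le\xi_{(\ell,i'),\sigma'}(s)-\sigma'y_{i'}<u-1/d.$$

Since $x-c_\ell(s)=r_\ell(y-\vartheta_\ell(s))$, condition (4) holds at $(s,x)$ with the stronger constants $r_\ell/2$ and $r_\ell/d$. In particular, $|x-c_K(s)|_\infty\ge r_\ell/2-r_\ell/15\ge r_K/3$. Passing to $(s',x')$ changes each coordinate of $x-c_\ell(s)$ by at most $3\delta$. Because $\delta\le r_K/(20d)$, condition (4) still holds.

(b) The rules of the scan give the following invariant.

> While $e$ is unexposed in the current scan, every bit of $e$ in $W(s)$ that has ever been read equals $0$ and was read only by probes.

Let $X$ be the number of probes that return $1$. Let $Y$ be the number of bits whose first reading is a probe. By the invariant, only such first readings can return $1$, so $\mathbb EX=\tau\,\mathbb EY$.

We bound the expected contribution of one scan to $X$, given the past.

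- Step 2 probes at most $dK\cdot2d\cdot M/(2dK)=dM$ bits. It contributes at most $1/2$.
- In step 3, each probe returning $1$ before a stop causes a stop with conditional probability at least $1-dM\tau=1/2$, by the invariant. These probes contribute at most $2$.
- After a stop, at most three values of $k$ are probed for each $(i,\sigma)$. These at most $6dM$ bits contribute at most $3$.

Hence $\mathbb EX\le6q$.

Call an exposure *new* if it occurs in step 2 or 3, and let $Z$ be the number of new exposures. Each is caused either by a probe returning $1$ or by at least $dM/2=1/(4\tau)$ bits counted in $Y$. By step 1, two new exposures of the same entry have disjoint windows. Therefore $Z\le X+4\tau Y$, and $\mathbb EZ\le30q$.

Join two scans by an edge when their windows meet. The sites in one connected component are within $4qR$ of each other, so at least $\Pi$ components contain a complete scan. In such a component every entry is exposed, and its first exposure in the component is new. Thus $Z\ge dK\,\Pi$.

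(c) Different entries use different bits. We have $\vartheta_e(0)>1/2$ whenever some positive core bit is $1$ and all negative bits in the window vanish. This event has probability at least $(1-\exp(-1/4))/2>0.1$. The same bound holds for $\vartheta_e(0)<-1/2$. An interval of length less than $1$ misses one of these two ranges. ∎

### 3.3 The Hard Bilevel Problem

Fix $m,d,J\ge1$ and an integer $K\ge C_1\log(2md)$, where $C_1$ is a large absolute constant. This choice justifies every comparison below between a polynomial in $m,d,K$ and an exponential in $K$. Keep $\delta=16^{-2K}$ and $R=5mdK$, and put

$$Q=\lfloor10^{-6}mdK^2\rfloor,\qquad\lambda=\delta/(4QR).$$

For each *epoch* $j\in[J]$, draw a field $\vartheta^j$ of width $d$ and two fields $U^j,V^j$ of width $m$, all independently. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

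**Upper-level functions.** Let $\theta$ consist of $2K$ zero vectors in $\mathbb R^m$, followed by $U^1(0),V^1(0),\dots,U^J(0),V^J(0)$. For $1\le j\le J+1$, put

$$F_j=h_{(\theta_1,\dots,\theta_{2Kj})},\qquad w_j=c_{2Kj},\qquad B_j=\{\omega:|\omega-w_j|_\infty\le\delta^j\}.$$

Apply Lemma 2(b) with $\ell=2Kj$ and $S=[m]$, and then use smoothness. This gives

$$F_{j+1}=F_j\ \text{ where }|\omega-w_j|_\infty\ge\delta^j/3,\qquad\|\nabla F_{j+1}-\nabla F_j\|\le10^6m^2\delta^j\ \text{ everywhere}.\tag{6}$$

**The lower level.** Let $G_j$ be the convolution of $(s,x)\mapsto h_{\vartheta^j(s)}(x)$ with a product kernel. Each factor of the kernel is a fixed smooth even density, rescaled to $[-\delta,\delta]$. Define

$$g_j(\omega,v)=\delta^{2j}G_j\Big(\frac{\omega}{\lambda\delta^j},\frac v{\delta^j}\Big),\qquad\zeta_j(\omega)=\prod_{i=1}^m\chi\Big(\frac{\omega_i-w_{j,i}}{\delta^j}\Big),$$

$$g=g_1+\sum_{j=2}^J\zeta_j\,(g_j-g_{j-1}).$$

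The function $\zeta_j$ is supported in $B_j$ and equals $1$ on $B_{j+1}$.

**The coupling.** With $\chi_j(p)=\chi(\|p\|/\delta^{j+1})$, define

$$F(\omega,p)=F_1(\omega)+\sum_{j=1}^J\chi_j(p)\,(F_{j+1}-F_j)(\omega),\qquad f(\omega,v)=F(\omega,\nabla_vg(\omega,v)).\tag{7}$$

Call this random problem $\mathcal I_J$. Its $j$th correction is visible only where the lower-level residual is at most $\delta^{j+1}$.

**Lemma 4.** *Every realization of $\mathcal I_J$ satisfies Assumptions 1–3 with $\mu_f=\mu_g=1$, $L_g=10^6d^2$ and $H=H_\omega=H_v=\exp(C_2K)$. The constant $C_2$ is absolute, and in particular independent of $J$. Moreover, $\omega^*=w_{J+1}$, $\|\omega^*\|\le1$, $\|v_*(0)\|\le1$, and $\|\tilde\nabla f(\omega,v)-\nabla F_1(\omega)\|\le1$ everywhere.*

*Proof.* For each $\omega$, the function $g(\omega,\cdot)$ is a convex combination of the $g_j(\omega,\cdot)$. Lemma 2(a) therefore gives Assumption 1. It also gives $\|\nabla_vg_j-\mu_0v\|\le201d\,\delta^j$. In particular, $\|v_*(0)\|\le\|\nabla_vg(0,0)\|\le201d\delta\le1$.

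The map $\nabla_xG_j-\mu_0x$ is the convolution of a map bounded by $201d$. Differentiating the kernel gives $\|\nabla^2_{\omega v}g_j\|\le Cdm/(\lambda\delta)$. At any point, at most one $\nabla\zeta_j$ is nonzero, and it adds at most $Cm\delta^{-j}\cdot d\delta^{j-1}$ to $\|\nabla^2_{\omega v}g\|$. Hence $\|\nabla^2_{\omega v}g\|\le\exp(CK)$.

By Lemma 1, $f_*=F_{J+1}$. This function is $1$-strongly convex, and its minimizer $w_{J+1}$ has norm at most $\sqrt m\,\delta\le1$.

Since $\chi_1\ge\chi_2\ge\cdots$, each $F(\cdot,p)$ is a convex combination of the $F_j$. So $\nabla_\omega F$ is $10^6m^2$-Lipschitz in $\omega$. The gradients $\nabla\chi_j$ have disjoint supports, so (6) shows that $\nabla_\omega F$ is $Cm^2/\delta$-Lipschitz in $p$. Composing with $p=\nabla_vg$ and using Lemma 1 gives Assumption 2(2). The last claim follows by summing (6) over $j\ge1$. ∎

Run a deterministic algorithm on $\mathcal I_J$ for infinitely many queries $(\omega_t,v_t)$. Put $T_1=1$. For $2\le j\le J+1$, let $T_j$ be the first $t$ with $\omega_t\in B_j$. Call epoch $j$ *short* if $T_j<\infty$ and $T_{j+1}<T_j+Q$.

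**Lemma 5.** *Each epoch is short with probability at most $1/10$.*

*Proof.* Let $\mathcal I_j$ be the problem built from the first $j$ epochs. It coincides with $\mathcal I_J$ on the open set $\{\omega\notin B_{j+1}\}$. Consequently $T_j$ and the queries up to time $T_j$ depend only on the epochs before $j$. Condition on those epochs, and assume $T_j<\infty$.

The runs on $\mathcal I_J$ and $\mathcal I_j$ make the same queries up to time $T_{j+1}$. It therefore suffices to bound the probability that one of the $Q$ queries starting at $T_j$, in the run on $\mathcal I_j$, has $\omega\in B_{j+1}$. We simulate these queries by scans.

*Simulating $g$.* At a query $(\omega,v)$, scan $\vartheta^j$ at $(s,x)=(\omega/(\lambda\delta^j),\,v/\delta^j)$. The exposed entries determine $h_{\vartheta^j(s')}(x')$ within distance $2\delta$ of $(s,x)$. This is immediate for a complete scan, and otherwise follows from Lemmas 3(a) and 2(b). They thus determine the germs of $G_j$ and $g$. For the germ of $f$, the only missing term is $\chi_j(\nabla_vg)(F_{j+1}-F_j)$.

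*The missing term vanishes near the query if the scan stops.* By (6), we may assume $|\omega-w_j|_\infty\le\delta^j/3$. Then $g=g_j$ near the query. For $(s',x')$ within $\delta$ of $(s,c_K(s))$, we have $|x'-c_K(s')|_\infty\le2\delta$. Smoothness gives $\|\nabla_xG_j(s,c_K(s))\|\le2\cdot10^6d^{5/2}\delta$. By strong convexity, Lemma 3(a) and $r_K=\sqrt\delta$,

$$\|\nabla_xG_j(s,x)\|\ge\sqrt\delta/3-2\cdot10^6d^{5/2}\delta>\delta.$$

Hence $\|\nabla_vg\|>\delta^{j+1}$, and $\chi_j(\nabla_vg)$ vanishes near the query.

*Simulating $f$ at a complete scan.* Mark the query if its site $s$ is more than $4QR$ from the sites of all previously marked queries. At a marked query, scan $U^j$ at $(0,(\omega-w_j)/\delta^j)$. Suppose this scan stops at scale $\ell$. Then Lemma 3(a), together with Lemma 2(b) at scale $2Kj+\ell$, determines $F_{j+1}$ within $2\delta^{j+1}$ of $\omega$.

Every query with a complete scan of $\vartheta^j$ has its $\omega$ within $4QR\lambda\delta^j=\delta^{j+1}$ of a marked one. So the required germ of $F_{j+1}$ is known.

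*Failure of the simulation.* Put $q=\lfloor10^{-3}mK\rfloor$. Abort as soon as a $(q+1)$st query is marked or a scan of $U^j$ is complete. Apply Lemma 3(b) to each of the two fields, treating the other as independent randomness. By Markov's inequality, the probability of aborting is at most

$$\frac{30Q}{dK(q+1)}+\frac{30q}{mK}\le0.06.$$

If there is no abort, the simulated queries are the true ones.

*Guessing.* The simulation never reads $V^j$, so its queries are independent of $V^j$. Fix a point $\omega$. If $\omega\in B_{j+1}$, then its first coordinate is within $r_\ell/16+r_\ell/15<r_\ell/2$ of $c_{\ell,1}$ for each of the $K-1$ scales with $2Kj+K<\ell<2K(j+1)$. Each such condition confines $\theta_{\ell,1}$ to an interval of length less than $1$, determined by the earlier parameters. Lemma 3(c) bounds the probability of all of them by $0.9^{K-1}$.

The total probability is at most $0.06+Q\cdot0.9^{K-1}\le0.1$. ∎

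### 3.4 Reusing Cutting Planes

For the upper bounds we keep old cuts in a relaxed form. The conditioning is then paid for once, and not at every restart.

A *round* on a convex body $P\subset\mathbb R^k$ has tolerances $0<\eta\le\Delta$. At step $t$ it takes the centroid $x_t$ of

$$P_{t-1}=\{u\in P:\langle p_i,u-x_i\rangle\le0\ \text{ for }i<t\}$$

and receives a vector $p_t$. It ends at the first $T$ with $\max_{u\in P}\min_{t\le T}\langle p_t,x_t-u\rangle\le\eta$. By the minimax theorem there are then convex weights $a_t$ such that

$$\sum_ta_t\langle p_t,x_t-u\rangle\le\eta\qquad\text{for all }u\in P.\tag{8}$$

The round outputs $\sum_ta_tx_t$. It replaces $P$ by $P_T^+$, where

$$P_t^+=\{u\in P:\langle p_i,u-x_i\rangle\le\Delta\ \text{ for }i\le t\}.$$

**Lemma 6.** *Run $I$ successive rounds, each with $\Delta/\eta\le A$, starting from a ball of radius at most $2$ that contains a point $x^\circ$. Suppose that every step has $\|p_t\|\le\bar p$ and $\langle p_t,x^\circ-x_t\rangle\le\Delta-s_0$, where $0<s_0\le\bar p$. Before each round, the body may also be intersected with a closed convex set containing the ball of radius $s_0/\bar p$ about $x^\circ$. Then the total number of steps is at most $Ck\,[I\log(1+A)+\log(4\bar p/s_0)]$.*

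*Proof.* Every body $P$ or $P_t^+$ contains the initial ball contracted towards $x^\circ$ by the factor $s_0/(4\bar p)$.

Suppose a round has not ended after $t$ steps. Then some $u_0\in P$ has $\langle p_i,u_0-x_i\rangle<-\eta$ for all $i\le t$. Contraction towards $u_0$ by the factor $\eta/(\eta+\Delta)$ maps $P_t^+$ into $P_t$. By Grünbaum (1960), a half-space whose boundary passes through the centroid of a convex body contains at most $2/3$ of its volume. Hence

$$\operatorname{vol}P_t^+\le(1+A)^k(2/3)^t\operatorname{vol}P.$$

So every round ends. Take $t=T-1$, use $P_T^+\subseteq P_{T-1}^+$, and sum the logarithms over the rounds. ∎

We will use the following inequality. If $\phi$ is $1$-strongly convex with minimizer $x^*$ and $\|p-\nabla\phi(x)\|\le E$, then

$$\langle p,x-x^*\rangle\ge\tfrac12\|x-x^*\|^2-\tfrac12E^2.\tag{9}$$

Put $\kappa=2+\kappa_g+\kappa_\omega+\gamma$.

**Lemma 7.** *For a problem in Definition 1, consider $I$ successive requests $(\omega,r)$ with $\|\omega\|\le1$ and $\|\omega-\omega^*\|\le3r$. Suppose that $r\in[\epsilon,1]$ starts at $1$, never increases, and drops by a factor of at most $2$ between requests. Each request can be answered by a point $v$ with $\|v-v_*(\omega)\|\le r/(4(1+\gamma))$, using in total at most $C\bar n\,[I\log(2+\gamma)+\log(\kappa/\epsilon)]$ queries.*

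*Proof.* Suppose first that $\bar n=n$. Start from the ball of radius $2$ about the origin, which contains $v_*(\omega)$ whenever $\|\omega\|\le1$. Answer each request by a round with

$$p_t=\nabla_vg(\omega,x_t),\qquad\eta=\frac{r^2}{32(1+\gamma)^2},\qquad\Delta=19r^2.$$

Let $\omega'$ be either $\omega^*$ or the point of a later request. Then $\|\omega'-\omega\|\le6r$, so Assumption 3 and (9) give $\langle p_t,v_*(\omega')-x_t\rangle\le18r^2$. Each requested minimizer thus lies in the current body, and (8) and (9) give the stated accuracy. Lemma 6 applies with $x^\circ=v_*(\omega^*)$, $s_0=\epsilon^2$ and $\bar p=4\kappa_g$.

Suppose now that $\bar n=\sqrt{\kappa_g}$. Start from the previous answer, or from $0$ at the first request. This point is within $11r$ of $v_*(\omega)$. On an $L$-smooth convex function, $t$ steps of Nesterov's accelerated method give an objective gap of at most $2L\|x_0-x^*\|^2/(t+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). By strong convexity, $\lceil4\sqrt{\kappa_g}\rceil$ steps halve the distance to $v_*(\omega)$. Restarting $C\log(2+\gamma)$ times suffices. ∎

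### 3.5 Putting the Pieces Together

**Theorem 1.** *There are absolute constants $C_0,c>0$ with the following property. Let $\kappa_g\ge10^6$ and $\Gamma:=\min\{\gamma,\kappa_\omega\}\ge(2m\bar n)^{C_0}$. Then, for every $\epsilon\le1/\Gamma$,*

$$N(\epsilon)\ge c\,m\,\bar n\,\log\Gamma\,\log(1/\epsilon).$$

*Proof.* Take $d=\min\{n,\lfloor10^{-3}\sqrt{\kappa_g}\rfloor\}$. Then $\bar n/2000\le d\le\bar n$ and $10^6d^2\le\kappa_g$. Take $K=\lfloor c'\log\Gamma\rfloor$, where the absolute constant $c'$ is so small that $\exp(2C_2K)\le\Gamma$ and $\delta\ge\Gamma^{-1/4}$. For large $C_0$ we have $K\ge C_1\log(2md)$.

Put $J=\lfloor\log\epsilon/\log\delta\rfloor-1$. Then $\delta^{J+1}\ge\epsilon$ and $J\ge c\log(1/\epsilon)/K$.

Extend $\mathcal I_J$ to $n$ lower-level variables by adding half the squared norm of the extra variables to $g$. Then rescale $v$ as in (3), which can only decrease $\|v_*(0)\|$. By Lemma 4, every realization now belongs to the class in Definition 1. Neither operation changes the information in a query.

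Consider a deterministic algorithm with $N\le QJ/2$ queries. Treat its output as the upper-level part of query $N+1$ and of all later queries. An $\epsilon$-accurate output lies in $B_{J+1}$, so success requires $T_{J+1}\le N+1$. At least $J/2$ epochs must then be short. By Lemma 5 and Markov's inequality, this has probability at most $1/5$.

Averaging over the internal randomness of a randomized algorithm gives a realization on which it succeeds with probability at most $1/5$. Hence

$$N(\epsilon)>QJ/2\ge c\,mdK\log(1/\epsilon).\qquad∎$$

In these problems $f_*$ and $g(\omega,\cdot)$ have condition numbers at most $10^6m^2$ and $10^6n^2$, however large $\Gamma$ is. The factor $\log\Gamma$ comes from the coupling alone.

**Theorem 2.** *For all parameter values and all $\epsilon\le1/2$,*

$$N(\epsilon)\le C\min\{m\bar n,\ (m+\bar n)(1+\gamma)^2\}\,\log(2+\gamma)\,\log(\kappa/\epsilon).$$

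*The bound is attained by deterministic methods that use $\epsilon$ only to decide when to stop.*

*Proof.* We give one method for each term of the minimum. Both keep a point $a$ with $\|a-\omega^*\|\le r$ and a body $P\ni\omega^*$. They start from $a=0$, $r=1$ and the unit ball, and they run rounds while $r>\epsilon$. The output of each round is the new $a$. We apply Lemma 6 with $x^\circ=\omega^*$, $s_0=\epsilon^2$ and $\bar p=C\kappa^2$.

*First method.* Intersect $P$ with the ball of radius $2r$ about $a$. Run a round with $\eta=r^2/16$ and $\Delta=2r^2$. At each step, obtain $v$ from the request $(x_t,r)$ and put $p_t=\tilde\nabla f(x_t,v)$. Then $\|p_t-\nabla f_*(x_t)\|\le r/4$.

By (9), $\langle p_t,\omega^*-x_t\rangle\le r^2/32$, so Lemma 6 applies. By (8) and (9), the output has squared error at most $2\eta+r^2/16\le r^2/4$. We may therefore halve $r$. Lemma 6 bounds the total number of steps by $Cm\log(\kappa/\epsilon)$. Each step makes one request, so Lemma 7 gives the first bound.

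*Second method.* Put $\Lambda=2(1+\gamma)^2$. Obtain $v$ from the single request $(a,r)$. Run a round with $\eta=r^2/16$, $\Delta=2\Lambda r^2$ and

$$p_t=\tilde\nabla f(x_t,v)+\Lambda(x_t-a).$$

Write $y_1=\|x_t-\omega^*\|$ and $y_2=\|x_t-a\|$. Since $\|\tilde\nabla f(x_t,v)-\nabla f_*(x_t)\|\le\gamma y_2+r/4$, we have

$$\begin{aligned}\langle p_t,x_t-\omega^*\rangle&\ge y_1^2-(\gamma y_2+r/4)\,y_1+\tfrac\Lambda2\,(y_1^2+y_2^2-r^2)\\&\ge\tfrac{\Lambda+1}2\,y_1^2-\big(\tfrac\Lambda2+\tfrac1{16}\big)r^2.\end{aligned}$$

The second line uses $\gamma y_1y_2\le\gamma^2y_2^2+y_1^2/4$ and $ry_1/4\le r^2/16+y_1^2/4$.

Thus Lemma 6 applies, and (8) allows us to multiply $r^2$ by $(\Lambda+\frac14)/(\Lambda+1)$. There are at most $C\Lambda\log(1/\epsilon)$ rounds, each with one request. Lemmas 6 and 7 give the second bound. ∎

**Corollary 1.** *Let $\kappa_g\ge10^6$.*

*(a) If $\kappa_\omega\ge\gamma\ge(2m\bar n)^{C_0}$, then $N_*=\Theta(m\bar n\log\gamma)$ and $1-\rho_*=\Theta\big(1/(m\bar n\log\gamma)\big)$.*

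*(b) If $\kappa_\omega\ge10^6m^2$ and $0<\gamma\le\gamma_0$, then $N_*=\Theta(m+\bar n)$, with constants depending only on $\gamma_0$.*

*Proof.* By Theorems 1 and 2, only the lower bound in (b) remains. Take $d$ as in the proof of Theorem 1. Build $F_2$ in dimension $k\in\{m,d\}$, and answer each query $x$ to it by a scan of $U^1$ at $(0,x/\delta)$. As in the last two steps of the proof of Lemma 5, $\lfloor10^{-3}kK\rfloor$ queries locate the first coordinate of its minimizer within $\delta^2$ with probability at most $0.03+0.9^{K-1}$.

A scan that stops determines $F_2$ within distance $2\delta^2$ of the query. So the same bound holds, with accuracy $\delta^2/2$, for a sufficiently fine mollification $\hat F_2$. Apply it to the two problems

$$(f,g)=\big(\hat F_2(\omega),\ \tfrac12\|v\|^2\big)\quad\text{and}\quad(f,g)=\big(\tfrac12\|\omega-\min\{\gamma,1\}v_1\mathbf e_1\|^2,\ \hat F_2(v)\big).$$

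Here $\mathbf e_1$ is the first basis vector, and the second problem is extended to $n$ variables as before. Letting $K\to\infty$ gives $N_*\ge cm$ and $N_*\ge cd$. ∎

Finally we relax Assumption 2(2). For a nondecreasing function $\varpi\ge0$, replace it by

$$\|\tilde\nabla f(\omega,v)-\tilde\nabla f(\omega',v')\|\le\kappa_\omega\|\omega-\omega'\|+\varpi\big(\|(\omega,v)-(\omega',v')\|\big).\tag{10}$$

Let $N_\varpi(\epsilon)$ be the resulting complexity in Definition 1.

**Corollary 2.** *Let $\kappa_g\ge10^6$ and $\kappa_\omega\ge10^6m^2$.*

*(a) If $\varpi(u)/u\to\infty$ as $u\to0$, then $N_\varpi(\epsilon)/\log(1/\epsilon)\to\infty$. Hence no algorithm has a uniform linear rate.*

*(b) If $\varpi(u)=u^a$ with $0<a<1$, then $N_\varpi(\epsilon)=\Theta(m\bar n\log^2(1/\epsilon))$ for all sufficiently small $\epsilon$. The implied constants depend only on $a$.*

*Proof.* Take the normalized problems from the proof of Theorem 1, built for an arbitrary $\Gamma\ge(2m\bar n)^{C_0}$. The map $\nabla F_1$ is $10^6m^2$-Lipschitz. By Lemma 4, the difference $\tilde\nabla f-\nabla F_1$ is bounded by $1$ and is $3\Gamma$-Lipschitz.

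For $t\le1$, replace $f,g$ by $t^2f(\cdot/t)$ and $t^2g(\cdot/t)$. This preserves all Lipschitz and convexity constants. It multiplies the minimizers and the bound on the difference by $t$. So (10) holds as soon as

$$\min\{2t,3\Gamma u\}\le\varpi(u)\qquad\text{for all }u\ge0.\tag{11}$$

In that case $N_\varpi(\epsilon)\ge c\,m\bar n\log\Gamma\,\log(t/\epsilon)$ for all $\epsilon\le t/\Gamma$.

(a) Fix $\Gamma$. Choose $u_0>0$ such that $\varpi(u)\ge3\Gamma u$ on $[0,u_0]$, and choose $t\le\min\{1,\varpi(u_0)/2\}$. Then (11) holds. The lower limit of $N_\varpi(\epsilon)/\log(1/\epsilon)$ is thus at least $c\log\Gamma$, and $\Gamma$ is arbitrarily large.

(b) Take $t=\sqrt\epsilon$ and $\Gamma=\epsilon^{-(1-a)/4}$. Since $\min\{2t,3\Gamma u\}\le(2t)^{1-a}(3\Gamma u)^a$, condition (11) holds for small $\epsilon$. This gives the lower bound.

For the upper bound, run the first method of Theorem 2 with $\gamma$ replaced by $(4/\epsilon)^{1/a}$. By (10), the gradient errors are still at most $r/4$, and $\|\nabla f_*\|\le2\kappa_\omega+3$ on the unit ball. These were the only uses of Assumption 2(2) in that proof. ∎

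The three factors in Corollary 1(a) correspond to the three parts of a double loop. One digit of $\omega^*$ takes about $m$ upper-level steps. Each step makes about $\log\gamma$ digits of the lower-level solution obsolete. Recovering each of those digits takes about $\bar n$ queries.

## 4. Conclusion

Under the assumptions of Li et al., we determined the best linear rate of any algorithm, up to an absolute constant in $1-\rho$, when $\kappa_g\ge10^6$ and $\kappa_\omega\ge\gamma\ge(2m\bar n)^{C_0}$. In that range the costs of the two levels multiply, and a double loop is optimal in queries. For bounded gain they at most add. For large $\kappa_g$ and $\kappa_\omega$, we also showed that uniform linear convergence is lost once the Lipschitz condition is relaxed as in Corollary 2.

Three limitations remain. Our bounds do not match for gains between a constant and $(2m\bar n)^{C_0}$. The upper bounds count queries and ignore the cost of computing centroids. The hard problems do not have uniformly Lipschitz Hessians, which Assumptions 1–3 do not require, so stronger smoothness assumptions may allow faster rates.
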